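\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\calF{\mathcal{F}}
\newcommand\pre{\mathrm{pre}\mathbb{E}}

\begin{document}
\title{Weighted Persistence: Exact Certificates for Optional Stopping in Probabilistic Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Certificates for Optional Stopping}
\institute{}
\maketitle

\begin{abstract}
Doob's Decomposition turns every polynomial over the variables of a probabilistic transition system into a martingale. Schreuder and Ong showed that this martingale has an integrable dominating function if the square of the polynomial is bounded by a function that contracts geometrically in expectation. We replace their sufficient condition by a necessary and sufficient one, in the same model: polynomial updates, finite moments, and no demonic choice. The martingale is dominated if and only if two non-negative Borel functions of the current configuration, integrable at the start, satisfy two one-step inequalities. With a third function, subject to a growth bound, the inequalities characterise when optional stopping holds at all stopping times. Termination is not assumed. For polynomial certificates we obtain a semidefinite program that strictly extends the earlier one. We do not claim that polynomial certificates are complete.
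\end{abstract}

\section{Introduction}

An invariant of a probabilistic program is an expression whose expected value does not change as the program runs. Such expressions are easy to produce: Barthe et al.~\cite{BEFH} observed that Doob's Decomposition derives a martingale $M$ from any ``seed'' polynomial $P$ over the program variables. The difficulty is to show that the expectation is still the same at a random time, such as the moment of termination. This is the task of the Optional Stopping Theorem (OST).

Schreuder and Ong~\cite{SO} approach it through the precondition (IUD), which asks for an integrable function dominating every $|M_k|$. Their main theorem for polynomial systems derives (IUD) from \emph{geometric persistence}: there is a function $H\ge P^2$ whose expectation shrinks by a fixed factor in each step. This hypothesis is attractive because it concerns one step and one configuration, although $M$ depends on the whole history. It is also restrictive, since it forces the seed to tend to zero exponentially fast in mean square.

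Other preconditions combine a growth bound with a moment or tail bound on the run-time~\cite{WFG,WHR}. Most recently, Schreuder et al.~\cite{SWKO} obtained domination in this way for linear loops with unbounded samples. These conditions, too, are only sufficient. The exact condition is uniform integrability, which is a property of entire runs.

In this paper we show that one-step conditions on the current configuration suffice to capture both domination and uniform integrability exactly.

Our first contribution is a certificate, which we call \emph{weighted persistence}, that exists if and only if (IUD) holds. It consists of a budget $V$ and a weight $W$. A step of size $d$ is charged about $d^2/2W$ when it is small compared with $W$, and about $|d|$ when it is large. Geometric persistence falls under the case $W=1$.

Our second contribution goes beyond (IUD). We add a corrector $Q$, again a function of the configuration, and prove that the extended certificate exists if and only if the OST holds for $M$ at every stopping time. In both cases the least initial value of a certificate equals the corresponding norm of $M-M_0$, up to absolute constants (Theorem~\ref{thm:main}). These results hold for all systems in the model of~\cite{SO}, including non-linear and non-terminating ones. The certificates constructed in the completeness proofs are Borel functions, and need not be polynomials.

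Finally, the inequalities for (IUD) are jointly convex in the seed and the certificate. Polynomial solutions can therefore be sought by sum-of-squares (SOS) optimisation. The resulting method accepts every seed that the SOS method of~\cite{SO} accepts. It also accepts all cubic seeds of a loop whose run-time has infinite second moment, where the criteria of~\cite{WHR,SWKO} ask for a finite third moment.

\paragraph{Outline.}
Sec.~\ref{sec:background} collects the classical results we use, and Sec.~\ref{sec:pts} describes the model. Sec.~\ref{sec:main} states and proves the characterisation. Sec.~\ref{sec:sos} gives the SOS formulation, and Sec.~\ref{sec:examples} gives two examples. Related work is discussed in Sec.~\ref{sec:related}. Two routine proofs are in the Appendix.

\section{Martingales, optional stopping, and SOS matrices}\label{sec:background}

Let $M=\{M_k\}_{k\in\N}$ be a martingale adapted to a filtration $\{\calF_k\}$. We consider two properties.
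\begin{description}
\item[(IUD)] $\E(\sup_k|M_k|)<\infty$.
\item[(OS)] $M_k$ converges a.s.\ to a limit $M_\infty$, and for every stopping time $\sigma$ with values in $\N\cup\{\infty\}$, the variable $M_\sigma$ is integrable and $\E(M_\sigma)=\E(M_0)$.
\end{description}
A martingale is uniformly integrable iff it converges in $L^1$, iff $M_k=\E[Y\mid\calF_k]$ for some integrable $Y$. In that case it satisfies (OS); see~\cite[Ch.~10--11]{Klenke}. Conversely, assume (OS) and let $A\in\calF_k$. Comparing $\sigma=\infty$ with the stopping time that is $k$ on $A$ and $\infty$ elsewhere gives $M_k=\E[M_\infty\mid\calF_k]$. Thus (OS) is equivalent to uniform integrability, and (IUD) implies it.

We call $\psi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is convex and non-decreasing, $\psi(0)=0$, and $\psi(t)/t\to\infty$ as $t\to\infty$.

\begin{theorem}[de la Vall\'ee Poussin]\label{thm:vp}
{\rm\cite[Ch.~6]{Klenke}}
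A family $\{Y_i\}$ of random variables is uniformly integrable iff $\sup_i\E(\psi(|Y_i|))<\infty$ for some gauge $\psi$.
\end{theorem}

\begin{theorem}[Davis]\label{thm:davis}
{\rm\cite{Davis}}
There is an absolute constant $\kappa\ge1$ such that every martingale $N$ with $N_0=0$ satisfies
\[
\kappa^{-1}\,\E(s(N))\le\E(\sup_k|N_k|)\le\kappa\,\E(s(N)),
\]
where $s(N):=\big(\sum_{k\ge1}(N_k-N_{k-1})^2\big)^{1/2}$.
\end{theorem}

Let $U$ be any integrable adapted sequence, with \emph{drift} $u_k:=\E[U_{k+1}-U_k\mid\calF_k]$. Apply Theorem~\ref{thm:davis} to the martingale $U_k-U_0-\sum_{i<k}u_i$, stopped at $n$. The triangle inequality in $\ell^2$ then gives
\begin{equation}\label{eq:davis}
\E\max_{k\le n}|U_k-U_0|\le\kappa\,\E\Big(\sum_{k=1}^n(U_k-U_{k-1})^2\Big)^{1/2}+(\kappa+1)\,\E\sum_{k<n}|u_k|.
\end{equation}

A symmetric matrix of polynomials is \emph{SOS} if it equals $B^{\top}B$ for a polynomial matrix $B$. SOS polynomials are the $1\times1$ case. For bounded degree, being SOS is a semidefinite constraint on the coefficients~\cite{BPT}.

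\section{Probabilistic transition systems and Doob invariants}\label{sec:pts}

We use the model of~\cite{SO}.

\begin{definition}[PTS]\rm
A \emph{probabilistic transition system} $\Pi$ has program variables $x\in\R^n$ with an initial distribution, a random vector $R\in\R^m$, a finite set $L$ of locations with initial location $l_0$ and final location $l_F$, and finitely many transitions. A transition $\tau$ consists of
\begin{enumerate}[(i)]
\item a source $l^{\mathrm s}_\tau$ and a destination $l^{\mathrm d}_\tau$;
\item a guard, which is a boolean combination of polynomial inequalities in $x$;
\item finitely many polynomial maps $F_{\tau,i}:\R^n\times\R^m\to\R^n$, with probabilities $p_{\tau,i}$ summing to $1$.
\end{enumerate}
At each \emph{configuration} $z=(x,l)$ exactly one transition $\tau$ is \emph{enabled}, meaning that its source is $l$ and its guard holds at $x$. The system draws a fresh copy of $R$ and, independently with probability $p_{\tau,i}$, moves to $(F_{\tau,i}(x,R),l^{\mathrm d}_\tau)$. All moments of $R$ and of the initial distribution are finite.
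\end{definition}

The configurations $Z_k=(X^k,L^k)$ form a Markov chain with respect to the natural filtration $\{\calF_k\}$. We write $\PP_z$ and $\E_z$ when the chain is started at $z$. The \emph{pre-expectation} of a function $f$ is $\pre(f)(z):=\E_z f(Z_1)$. Where $\tau$ is enabled, it equals
\[\textstyle
\pre(f,\tau)(x):=\sum_ip_{\tau,i}\,\E_R\,f(F_{\tau,i}(x,R),l^{\mathrm d}_\tau).
\]
A Borel set $I$ of configurations is a \emph{supporting set} if $Z_0\in I$ a.s.\ and $\PP_z(Z_1\in I)=1$ for all $z\in I$. We write $[\,\cdot\,]$ for the Iverson bracket.

\subsection*{Doob invariants}

A \emph{seed} is a function $P:\R^n\times L\to\R$ that is a polynomial at each location. Its \emph{Doob martingale} is
\begin{equation}\label{eq:doob}
M_k:=P(Z_0)+\sum_{i=1}^kD_i,\qquad D_i:=P(Z_i)-\pre(P)(Z_{i-1}).
\end{equation}
By the moment assumptions, these variables are integrable under $\PP$ and under every $\PP_z$. If $\pre(P)=P$, then $M_k=P(Z_k)$. In general $M_k$ is not determined by $Z_k$. Seeds that mention the step counter are covered by making the counter a program variable.

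The \emph{run-time} is $T:=\inf\{k\mid L^k=l_F\}$. We call $\Pi$ \emph{frozen} if configurations at $l_F$ never change. Then $M_k=M_{k\wedge T}$, and (IUD) is the condition called dui in~\cite{SWKO}.

The result that we improve is the following.

\begin{theorem}[Schreuder and Ong]\label{thm:so}
{\rm\cite[Sec.~5]{SO}}
Let $H$ be an SOS polynomial at each location. If $P^2\le H$ and $\pre(H)\le\alpha H$ for some $\alpha\in[0,1)$, then the Doob martingale of $P$ satisfies {\rm(IUD)}.
\end{theorem}

\section{Weighted persistence and exact preconditions}\label{sec:main}

\subsection{Certificates}

In a formula evaluated at a configuration $z$, we write $f$ for $f(z)$, $f'$ for $f(Z_1)$, $\Delta f$ for $f'-f$, and $D$ for $D_1$.

\begin{definition}[Weighted persistence]\label{def:cert}\rm
A \emph{certificate} for a seed $P$ consists of a supporting set $I$ and Borel functions $V,W:I\to[0,\infty)$ and $Q:I\to\R$. Its \emph{cost} $\E(V(Z_0)+W(Z_0))$ must be finite, and there must be a gauge $\psi$ such that at every $z\in I$:
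\begin{description}
\item[(b1)] $\E_z(V'+W')\le V+W$,
\item[(b2)] $\E_z\Big(V'+\sqrt{W^2+(\Delta W)^2+(D+\Delta Q)^2}\,\Big)+|\E_z(\Delta Q)|\le V+W$,
\item[(b3)] $|Q|+\psi(|Q|)\le V$.
\end{description}
The certificate is \emph{plain} if $Q=0$. In that case (b3) holds automatically.
\end{definition}

Conditions (b1) and (b3) ensure that $\E_z(\Delta Q)$ exists.

\begin{theorem}[Exact preconditions]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every PTS and every seed $P$ with Doob martingale $M$.
\begin{enumerate}[(i)]
\item $M$ satisfies {\rm(IUD)} if and only if $P$ has a plain certificate. In that case the infimum $\gamma_0$ of the costs of plain certificates satisfies
\[
C^{-1}\,\E(\sup_k|M_k-M_0|)\le\gamma_0\le C\,\E(\sup_k|M_k-M_0|).
\]
\item $M$ satisfies {\rm(OS)} if and only if $P$ has a certificate. In that case the infimum $\gamma_1$ of the costs of certificates satisfies
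\[
C^{-1}\,\E|M_\infty-M_0|\le\gamma_1\le44\,\E|M_\infty-M_0|.
\]
\end{enumerate}
\end{theorem}

\begin{example}[Geometric persistence]\label{ex:geo}
Under the hypotheses of Theorem~\ref{thm:so}, put $W:=1$ and $V:=\beta H$, where $\beta:=\alpha/(2(1-\alpha))$. Condition (b1) is clear. Since $\sqrt{1+D^2}\le1+D^2/2$ and $\E_z(D^2)\le\pre(P^2)\le\alpha H$, the left side of (b2) is at most $\alpha\beta H+1+\alpha H/2=V+1$. Hence Theorem~\ref{thm:so} follows from the case $W=1$ of the ``if'' direction of (i).
\end{example}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If $P$ has a certificate of cost $\gamma$, then $N_k:=M_k+Q(Z_k)$ satisfies
$\E(\sup_k|N_k-N_0|)\le C_1\gamma$, where $C_1:=2\kappa^2+8\kappa+1$. Moreover $M$ is uniformly integrable, and $\E|M_\infty-M_0|\le(C_1+2)\gamma$.
\end{lemma}

\begin{proof}
Write $V_k:=V(Z_k)$, and similarly $W_k$ and $Q_k$. By (b1), $V_k+W_k$ is a non-negative supermartingale. With (b3), this shows that $V_k$, $W_k$ and $Q_k$ are integrable. Put
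\[
d_k^2:=(W_k-W_{k-1})^2+(N_k-N_{k-1})^2,\qquad a_k:=\sqrt{W_{k-1}^2+d_k^2}-W_{k-1}\ge0.
\]
Let $b_k$ be the drift of $N$, which is also the drift of $\{Q_k\}$. Condition (b2) reads
\[
\E[a_{k+1}\mid\calF_k]+|b_k|\le V_k-\E[V_{k+1}\mid\calF_k].
\]
So $\{V_k\}$ is a supermartingale, and with $A:=\sum_{k\ge1}a_k$ we have
\begin{equation}\label{eq:budget}\textstyle
\E(A)+\E\sum_k|b_k|\le\gamma.
\end{equation}

Let $s_n:=(\sum_{k=1}^nd_k^2)^{1/2}$ and $W_n^*:=\max_{k\le n}W_k$. Both are integrable. From $d_k^2=a_k^2+2a_kW_{k-1}$ we obtain
\begin{equation}\label{eq:sn}
s_n\le\sqrt{A^2+2AW_n^*}\le A+\sqrt{2AW_n^*}\le(1+\kappa)A+\frac{W_n^*}{2\kappa}.
\end{equation}
The sequence $W_k=(V_k+W_k)-V_k$ is a difference of two non-negative supermartingales, each with initial expectation at most $\gamma$. The expected sum of its absolute drifts is therefore at most $2\gamma$. By~\eqref{eq:davis},
\[
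\E(W_n^*)\le\gamma+\kappa\,\E(s_n)+2(\kappa+1)\gamma.
\]
Substituting this into~\eqref{eq:sn} and using $\kappa\ge1$ gives
$\E(s_n)\le(\kappa+\frac72)\gamma+\frac12\E(s_n)$. Thus
\begin{equation}\label{eq:square}
\E(s_n)\le(2\kappa+7)\gamma\qquad\text{for all }n.
\end{equation}
Now apply~\eqref{eq:davis} to $N$, use~\eqref{eq:budget} and~\eqref{eq:square}, and let $n\to\infty$. This proves the first claim.

By (b3), both $\E|Q_k|$ and $\E(\psi(|Q_k|))$ are at most $\gamma$. So $\{Q_k\}$ is uniformly integrable by Theorem~\ref{thm:vp}. Since $N$ is dominated, $M_k=N_k-Q_k$ is uniformly integrable as well, and $\E|M_k-M_0|\le(C_1+2)\gamma$ for all $k$.
\qed
\end{proof}

\subsection{Completeness}

We build certificates from the distribution of the total future increment of the martingale. The construction is used twice, so we state it for more general increments.

A \emph{marking} attaches a real random variable $\xi_k$ to the $k$-th step, possibly using additional randomness, which is then included in $\calF_k$. We require that
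\begin{itemize}
\item the conditional law of $(Z_{k+1},\xi_{k+1})$ given $\calF_k$ is a fixed Borel kernel evaluated at $Z_k$;
\item each $\xi_k$ is integrable under $\PP$ and every $\PP_z$, and $\E_z(\xi_1)=0$ for all $z$.
\end{itemize}
Then $S_k:=\sum_{i=1}^k\xi_i$ is a martingale. Put $Y:=\limsup_kS_k$.

\begin{lemma}\label{lem:support}
Suppose that $S_k$ converges in $L^1(\PP)$. Then the set $I$ of configurations $z$ for which $S_k$ converges in $L^1(\PP_z)$ is a supporting set.
\end{lemma}

The proof is in Appendix~\ref{app:support}. Assume the hypothesis of the lemma. For $z\in I$, the variable $Y$ is the a.s.\ and $L^1$ limit of $S_k$ under $\PP_z$, so $\E_z(Y)=0$. Its tail $p_z(s):=\PP_z(Y>s)$ is jointly Borel in $z$ and $s$. Define
\begin{align*}
G(z)&:=\int_\R p_z(1-p_z)\,ds, &
W(z)&:=\int_\R p_z^2(1-p_z)^2\,ds,\\
Q(z)&:=\int_\R p_z(1-p_z)(2p_z-1)\,ds.
\end{align*}
For every real $a$ we have $p_z(s)(1-p_z(s))\le|p_z(s)-[s<a]|$, and the integral of the right side is $\E_z|Y-a|$. Hence the three integrals converge absolutely, and
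\begin{equation}\label{eq:G}
G(z)\le\E_z|Y-a|\quad(a\in\R),\qquad 0\le W\le G/4,\qquad|Q|\le G.
\end{equation}

The next lemma is the core of the argument. It shows that the expected decrease of $G$ pays for every term in (b1) and (b2).

\begin{lemma}\label{lem:key}
The functions $V:=43G$, $W$ and $Q$ satisfy {\rm(b1)} and {\rm(b2)} on $I$, with $\xi_1$ in place of $D$.
\end{lemma}

\begin{proof}
Fix $z\in I$ and write $p:=p_z$. By the Markov property,
\[
q(s):=p_{Z_1}(s-\xi_1)=\PP_z(Y>s\mid\calF_1).
\]
Lebesgue measure is translation invariant, so $G'$, $W'$ and $Q'$ are given by the defining integrals with $q$ in place of $p_z$. Put
\[
\delta:=q-p,\qquad e:=\int\delta^2\,ds.
\]
We have $\E_z(\delta(s))=0$ for each $s$. Comparing both $p$ and $q$ with $[s<0]$ gives $\E_z\int|\delta|\,ds\le2\E_z|Y|<\infty$. Since $|\delta|\le1$, it follows that $\E_z(e)<\infty$. By Fubini's Theorem,
\begin{equation}\label{eq:orth}
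\E_z\int\theta\,\delta\,ds=0\qquad\text{for every bounded, non-random Borel function }\theta.
\end{equation}
Moreover $q$ and $p$ are the tails of distributions with means $\xi_1$ and $0$. Therefore $\int\delta\,ds=\xi_1$.

We now expand three polynomials around $p(s)$:
\begin{itemize}
\item $t(1-t)$, whose second derivative is $-2$;
\item $t^2(1-t)^2$, whose second derivative lies in $[-1,2]$ for $t\in[0,1]$;
\item $t+t(1-t)(2t-1)=3t^2-2t^3$, whose second derivative lies in $[-6,6]$ for $t\in[0,1]$.
\end{itemize}
Integrating Taylor's formula over $s$ yields
\begin{align*}
\Delta G&=\int(1-2p)\,\delta\,ds-e,\\
\Delta W&=\int2p(1-p)(1-2p)\,\delta\,ds+r_1,&&|r_1|\le e,\\
\xi_1+\Delta Q&=\int6p(1-p)\,\delta\,ds+r_2,&&|r_2|\le3e.
\end{align*}
Take expectations, using~\eqref{eq:orth} and $\E_z(\xi_1)=0$:
\begin{equation}\label{eq:drifts}
\E_z(\Delta G)=-\E_z(e),\qquad\E_z(\Delta W)\le\E_z(e),\qquad|\E_z(\Delta Q)|\le3\E_z(e).
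\end{equation}
The first two relations give (b1).

For (b2), note that the linear terms of $\Delta W$ and $\xi_1+\Delta Q$ both contain the factor $p(1-p)$. By the Cauchy--Schwarz inequality, $\int p(1-p)|\delta|\,ds\le\sqrt{We}$. Hence
\[
|\Delta W|\le2\sqrt{We}+e,\qquad|\xi_1+\Delta Q|\le3\,(2\sqrt{We}+e).
\]
Since $(2\sqrt{We}+e)^2\le8We+2e^2$, we get
\[
W^2+(\Delta W)^2+(\xi_1+\Delta Q)^2\le W^2+80We+20e^2\le(W+40e)^2.
\]
By~\eqref{eq:drifts}, the left side of (b2) is thus at most
$43\,(G-\E_z(e))+W+40\,\E_z(e)+3\,\E_z(e)=V+W$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:sound} gives both ``if'' directions and both lower bounds on the cost. It remains to construct the certificates.

(i) Assume (IUD). By Theorem~\ref{thm:davis},
\[\textstyle
\E\big(\sum_iD_i^2\big)^{1/2}\le\kappa\,\E(\sup_k|M_k-M_0|)<\infty.
\]
Use the marking $\xi_k:=\varepsilon_kD_k$, where the $\varepsilon_k$ are independent uniform signs, independent of the run. Conditioning on the run and applying Jensen's inequality gives, for $j\ge k$,
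\[\textstyle
\E|S_j-S_k|\le\E\big(\sum_{i>k}D_i^2\big)^{1/2}.
\]
The right side tends to $0$ by dominated convergence. So $S_k$ converges in $L^1$, and $\E|Y|\le\kappa\,\E(\sup_k|M_k-M_0|)$.

Reversing all signs shows that $Y$ is symmetric under $\PP_z$ for every $z\in I$. Thus $p_z(-s)=1-p_z(s)$ for all but countably many $s$. The polynomial $t(1-t)(2t-1)$ changes sign under $t\mapsto1-t$, so $Q=0$ on $I$. As $\xi_1^2=D^2$, Lemma~\ref{lem:key} says that $(43G,W)$ is a plain certificate for $P$. By~\eqref{eq:G}, its cost is at most $44\,\E|Y|$.

(ii) Assume (OS), and use the marking $\xi_k:=D_k$. Then $S_k$ converges in $L^1$ to $Y=M_\infty-M_0$. Lemma~\ref{lem:key} provides (b1) and (b2), and we enlarge $V$ to obtain (b3).

By Theorem~\ref{thm:vp} there is a gauge $\psi$ with $\E(\psi(|Y|))<\infty$. After multiplying $\psi$ by a positive constant, we may assume $\E(\psi(|Y|))\le\frac34\E|Y|$. Given $\calF_k$, the variable $Y-S_k$ has the law of $Y$ under $\PP_{Z_k}$. Taking $a=-S_k$ in~\eqref{eq:G} therefore gives $|Q(Z_k)|\le\E[\,|Y|\mid\calF_k]$. By Jensen's inequality,
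\begin{equation}\label{eq:Lambda}
\psi(|Q(Z_k)|)\le\Lambda_k:=\E[\psi(|Y|)\mid\calF_k].
\end{equation}
Define Borel functions $I\to[0,\infty]$ by
\[
U_0:=\psi(|Q|),\qquad U_{j+1}:=\max\{U_0,\pre(U_j)\},\qquad U:=\sup_jU_j.
\]
The sequence $U_j$ increases, so $\pre(U)\le U$ by monotone convergence. Since $\Lambda$ is a martingale, induction on $j$ from~\eqref{eq:Lambda} shows that $U_j(Z_k)\le\Lambda_k$ a.s.\ for all $j$ and $k$. Hence $\E(U(Z_0))\le\frac34\E|Y|$, and $I\cap\{U<\infty\}$ is a supporting set.

On this set put $V:=43G+U$. Conditions (b1) and (b2) are preserved because $\pre(U)\le U$. Condition (b3) holds because $|Q|\le G$ and $\psi(|Q|)\le U$. The cost is at most $(43+\frac14+\frac34)\,\E|Y|=44\,\E|Y|$.
\qed
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:sound} show that the gap between (IUD) and (OS) is always accounted for by a function of the current configuration.

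\begin{corollary}
A Doob martingale $M$ satisfies {\rm(OS)} iff there is a Borel function $Q$ such that $\{Q(Z_k)\}$ is uniformly integrable and $\E(\sup_k|M_k+Q(Z_k)|)<\infty$.
\end{corollary}

For terminating programs, certificates capture exactly the invariants that are valid upon termination from every configuration of a supporting set.

\begin{corollary}
Let $\Pi$ be frozen, with $T<\infty$ a.s. Then $P$ has a certificate iff $M_T$ is integrable and, for all $z$ in some supporting set, $\PP_z(T<\infty)=1$, $\E_z|M_T|<\infty$ and $\E_z(M_T)=P(z)$.
\end{corollary}

\begin{proof}
A certificate on $I$ is also a certificate for the system started at any $z\in I$. So Theorem~\ref{thm:main} gives the stated properties on the supporting set $I\cap\{z\mid\PP_z(T<\infty)=1\}$. Conversely, these properties and the Markov property give $\E[M_T-M_k\mid\calF_k]=0$. Hence $M$ is uniformly integrable, and Theorem~\ref{thm:main}(ii) applies.
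\qed
\end{proof}

\section{Synthesis as an SOS problem}\label{sec:sos}

We now search for plain certificates that are polynomials at each location. Fix a supporting set $I$, for instance the set of all configurations. For each transition $\tau$, fix polynomials $g_{\tau,j}(x)$ that are non-negative wherever $\tau$ is enabled in $I$. Call a symmetric polynomial matrix \emph{$\tau$-positive} if it has the form $\Sigma_0+\sum_jg_{\tau,j}\Sigma_j$ with SOS matrices $\Sigma_0,\Sigma_j$.

The unknowns are polynomials $P(-,l)$, $V(-,l)$ and $W(-,l)$ for each location, and a polynomial $a_{\tau,i}(x,r)$ for each branch. Put
\begin{align*}
D_{\tau,i}&:=P(F_{\tau,i}(x,r),l^{\mathrm d}_\tau)-\pre(P,\tau)(x),\\
\Delta_{\tau,i}&:=W(F_{\tau,i}(x,r),l^{\mathrm d}_\tau)-W(x,l^{\mathrm s}_\tau).
\end{align*}
For each $\tau$, with $V$ and $W$ evaluated at $(x,l^{\mathrm s}_\tau)$, we require the following to be $\tau$-positive:
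\begin{description}
\item[(s1)] $V$, \ $W$, \ and $V+W-\pre(V+W,\tau)$;
\item[(s2)] $V-\pre(V,\tau)-\sum_ip_{\tau,i}\,\E_R(a_{\tau,i}(x,R))$;
\item[(s3)] $\begin{pmatrix}a_{\tau,i}+2W&\Delta_{\tau,i}&D_{\tau,i}\\ \Delta_{\tau,i}&a_{\tau,i}&0\\ D_{\tau,i}&0&a_{\tau,i}\end{pmatrix}$ for each $i$.
\end{description}
Given the moments of $R$, all these expressions are linear in the unknown coefficients. When the degrees of the data, the unknowns and the multipliers are bounded by a constant, this is a semidefinite feasibility problem of polynomial size. The seed may be prescribed, or left unknown subject to a linear normalisation.

\begin{proposition}\label{prop:sos}
\begin{enumerate}[(i)]
\item In every solution of {\rm(s1)--(s3)}, the pair $(V,W)$ is a plain certificate for $P$.
\item Suppose that $H(-,l)-P(-,l)^2$ is SOS for each $l$, and that for some $\alpha\in[0,1)$ the polynomial $\alpha H(-,l^{\mathrm s}_\tau)-\pre(H,\tau)$ is $\tau$-positive for each $\tau$. Then {\rm(s1)--(s3)} have a solution with seed $P$.
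\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sos}. The hypothesis of (ii) is the SOS problem of~\cite[Sec.~5.1]{SO}. The first example below shows that the inclusion is strict.

\section{Examples}\label{sec:examples}

In both examples the system is frozen, and the exit transition leaves the variables unchanged. We use the same polynomials at both locations, and let $T$ count the loop iterations.

\subsection{A random walk that needs a varying weight}

Start at an integer point with $0<y_0<x_0$ and run
\begin{quote}
\textbf{while} $0<y<x$ \textbf{do} choose uniformly one of\\
\hspace*{2em}$x:=x+1$, \quad $x:=x-1$, \quad $y:=y+1$, \quad $y:=y-1$.
\end{quote}
The integer points with $0\le y\le x$ form a supporting set. We claim that for \emph{every} seed $P(x,y)$ of degree at most $3$, and all sufficiently large $\lambda$,
\[
W:=x^3,\qquad V:=2\lambda\,y(x-y)(2x+y)
\]
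extend to a solution of (s1)--(s3).

For the loop transition, put $s:=y-1$ and $t:=x-y-1$, so that $x=2+s+t$. Take $s$, $t$ and $st$ as the $g_{\tau,j}$. Then every polynomial in $s,t$ with non-negative coefficients is $\tau$-positive. Choose $a_{\tau,i}:=\lambda x$. Direct calculation gives
\[
V-\pre(V,\tau)=\lambda(x+y),\qquad\pre(W,\tau)-W=\tfrac32x.
\]
So (s1) and (s2) hold for $\lambda\ge\frac32$.

In (s3), the entries $\Delta_{\tau,i}$ and $D_{\tau,i}$ have degree at most $2$. Write each of their terms as $b\,m_1m_2$, with $b\in\R$ and $m_1,m_2\in\{1,s,t\}$. For $\eta>0$, let $v:=(\eta m_2,b/\eta,0)^\top$ for a term of $\Delta_{\tau,i}$, and $v:=(\eta m_2,0,b/\eta)^\top$ for a term of $D_{\tau,i}$. The matrix $m_1vv^\top$ is $\tau$-positive, and subtracting all these matrices from (s3) leaves a diagonal matrix. Now $x^3$ contains every monomial in $s,t$ of degree at most $3$ with a positive coefficient, and $x$ contains every monomial of degree at most $1$. Choosing first $\eta$ small and then $\lambda$ large therefore makes all coefficients on the diagonal non-negative.

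For the transitions that leave the variables unchanged, take $a_{\tau,i}:=0$, with $y$, $x-y$ and $y(x-y)$ as the $g_{\tau,j}$. Both $V$ and $W$ have non-negative coefficients as polynomials in $y$ and $x-y$. This proves the claim.

The loop terminates a.s., by recurrence of the one-dimensional walk. The seed $P_0:=x^3-3xy^2$ satisfies $\pre(P_0)=P_0$, so we obtain for instance
\[
\E(x_T^3-3x_Ty_T^2)=x_0^3-3x_0y_0^2.
\]

Degree $3$ is optimal. The quartic $h:=xy(x^2-y^2)$ satisfies $\pre(h)=h$, is positive at the start, and vanishes upon termination. Hence it violates (OS). Since $0\le h\le x^4$, it follows that $\E(\sup_kx_k^4)=\infty$, and so
\begin{equation}\label{eq:infinite}\textstyle
\E\big(\sum_{k<T}x_k^2\big)=\infty\qquad\text{and}\qquad\E(T^2)=\infty.
\end{equation}
For the first equation, note that $x^4$ has drift $3x^2+\frac12$ inside the loop. A finite sum would bound the martingale $x_k$ in $L^4$, and Doob's maximal inequality would make $\sup_kx_k^4$ integrable. The second follows from Burkholder's inequality $\E(\sup_k N_k^4)\le c\,\E(s(N)^4)$, with $c$ an absolute constant~\cite{Burkholder}, applied to $N_k=x_k-x_0$.

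Consequently the criteria of~\cite{WHR} and~\cite[Thm.~3]{SWKO}, which here require $\E(T^3)<\infty$, do not apply to $P_0$.

Nor does $P_0$ have a plain certificate with constant weight $W=w$. The step $x:=x+1$ changes $P_0$ by at least $3(x^2-y^2)$, and the step $y:=y+1$ changes it by at least $6xy$ in absolute value. So $|D|\ge2x^2$ with probability at least $\frac14$ in each iteration. For $|D|\ge1$ we have $\sqrt{w^2+D^2}-w\ge(\sqrt{w^2+1}-w)|D|$. Thus~\eqref{eq:budget} would contradict~\eqref{eq:infinite}. By Example~\ref{ex:geo}, Theorem~\ref{thm:so} does not apply to $P_0$ for any choice of $H$.

\begin{remark}
Add a variable $u\in\{-1,1\}$ that is negated in each iteration. The seeds $ux^3$ and $x^3$ have the same $D^2$, so the certificate for $x^3$ also serves for $ux^3$. Yet $ux^3$ has drift $-u(2x^3+\frac32x)$, whose absolute values have infinite expected sum by~\eqref{eq:infinite}. This invariant cannot be justified by treating the positive and negative contributions to the drift separately.
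\end{remark}

\subsection{A non-linear loop that needs a corrector}

Consider the program
\begin{quote}
$(x,y,f):=(1,\frac12,1)$\\
\textbf{while} $f=1$ \textbf{do} choose uniformly one of\\
\hspace*{2em}$(x,y,f):=(2x,\,y-y^2,\,1)$, \qquad $(x,y,f):=(2x,\,y^2,\,0)$.
\end{quote}
The seed $P:=xy$ satisfies $\pre(P)=P$. After $k$ iterations, $f$ is still $1$ with probability $2^{-k}$. In that case $x=2^k$ and $y=t_k$, where $t_0=\frac12$ and $t_{k+1}=t_k-t_k^2$. From $1/t_{k+1}=1/t_k+1/(1-t_k)$ we get $k+2\le1/t_k\le2k+2$. Therefore
\[\textstyle
\E(\sup_kM_k)\ge\sum_k\PP(T=k+1)\,2^kt_k=\frac12\sum_kt_k=\infty.
\]
So (IUD) fails, and with it every criterion that works by proving domination.

Nevertheless there is a polynomial certificate on the reachable configurations:
\[
V:=fx(1+2y),\qquad W:=0,\qquad Q:=-fxy.
\]
When $f=0$, all terms in (b1)--(b3) vanish. When $f=1$, the variable $D+\Delta Q$ is $0$ on the first branch and $2xy^2$ on the second. Hence
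\[
\E_z|D+\Delta Q|=\E_z(\Delta Q)=xy^2,\qquad\E_z(V')=V-2xy^2,
\]
which gives (b1) and (b2). For (b3), take $\psi(t):=t\log_2(1+t)$. Since $|Q|=2^kt_k\le2^k$, we have $|Q|+\psi(|Q|)\le2^kt_k(k+2)\le2^k\le V$. Theorem~\ref{thm:main}(ii) now yields (OS). In particular $\E(x_Ty_T)=\frac12$.

\section{Related work, conclusions and open directions}\label{sec:related}

The closest work is that of Schreuder and Ong~\cite{SO}, from which we take the model, the precondition (IUD) and the use of SOS optimisation to establish it. They build on the Doob invariants of Barthe et al.~\cite{BEFH} and on the persistence certificates of Chakarov et al.~\cite{CVS}.

A second line of work relies on the run-time. Wang et al.~\cite{WFG} combine exponential tails with polynomially bounded differences. Wang, Hoffmann and Reps~\cite{WHR} require $|M_k|\le p(k)$ on $\{T\ge k\}$, for a non-decreasing $p$ with $\E(p(T))<\infty$. Schreuder et al.~\cite{SWKO} allow unbounded samples in linear loops whose eigenvalues have modulus at most one, given enough moments of $T$. Each of these criteria implies uniform integrability of the stopped martingale. So whenever one of them applies to a Doob martingale of a frozen PTS, Theorem~\ref{thm:main} provides a certificate, though not necessarily a polynomial one.

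Hark et al.~\cite{Hark} identify uniform integrability as the exact condition behind inductive lower bounds for non-negative expectations. Kura et al.~\cite{KUT} give supermartingale conditions that are sufficient for it. Hulley and Ruf~\cite{HR} characterise uniformly integrable martingales by conditions that involve the tail of the supremum. Complete supermartingale proof rules are known for other properties, such as termination~\cite{MS} and $\omega$-regular specifications~\cite{AGIR}.

It is easy to obtain a complete rule for (OS) if $M_k$ is stored in an extra variable $m$: by Theorem~\ref{thm:vp}, one asks for a supermartingale above $\psi(|m|)$. Extra variables for the martingale, its maximum or its square function are also standard in Burkholder's method~\cite{Osekowski}. Theorem~\ref{thm:main} shows that no record of the history is needed. We know of no earlier characterisation of this kind for Doob martingales.

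Several ingredients of our proof are classical. These are Davis's inequality, randomisation of signs, and the Snell envelope $U$. The quantities $G$ and $-Q$ are known in statistics as the second and third L-moments of a distribution~\cite{Hosking}. The validity of the invariants in our first example can also be derived from the exit-time asymptotics of Denisov and Wachtel~\cite{DW}; what the example adds is a polynomial certificate.

\subsection*{Conclusion}

For Doob martingales of probabilistic transition systems, domination and optional stopping at all stopping times are each equivalent to one-step inequalities between Borel functions of the current configuration. For domination, the polynomial version of these inequalities gives a semidefinite program that strictly extends geometric persistence. We have not implemented it. Two questions remain: for which classes of programs do polynomial certificates suffice, and does the characterisation extend to demonic nondeterminism?

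\appendix

\section{Supplementary material for Section~\ref{sec:main}}\label{app:support}

\begin{proof}[of Lemma~\ref{lem:support}]
Consider the Borel functions
\[
\rho_k(z):=\sup_{j\ge k}\E_z|S_j-S_k|\in[0,\infty].
\]
If $z\in I$, then $\rho_k(z)\to0$. Conversely, $\E_z|S_i-S_j|\le2\rho_k(z)$ for $i,j\ge k$. So $\liminf_k\rho_k(z)=0$ already implies that $S$ is Cauchy in $L^1(\PP_z)$. Hence $I=\{\liminf_k\rho_k=0\}$, which is a Borel set.

Since $S$ is a martingale, $\E_z|S_j-S_k|$ is non-decreasing in $j\ge k$. The Markov property and monotone convergence therefore give
\[
\E_z(\rho_k(Z_1))=\rho_{k+1}(z),\qquad\E(\rho_k(Z_0))=\sup_{j\ge k}\E|S_j-S_k|.
\]
The first quantity tends to $0$ for $z\in I$, and the second tends to $0$ by hypothesis. By Fatou's Lemma, $\PP_z(Z_1\in I)=1$ for all $z\in I$, and $\PP(Z_0\in I)=1$.
\qed
\end{proof}

\section{Supplementary material for Section~\ref{sec:sos}}\label{app:sos}

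\begin{proof}[of Proposition~\ref{prop:sos}]
We omit the subscripts $\tau,i$ and the argument $\tau$ of $\pre$.

(i) Let $z\in I$, and let $\tau$ be enabled at $z$. Every $\tau$-positive matrix is positive semidefinite at $z$, for all values of $r$. So (s1) gives $V,W\ge0$ and (b1).

From (s3) we get $a\ge0$ and $a(a+2W)\ge\Delta^2+D^2$. Indeed, this is the Schur complement condition if $a>0$, while $a=0$ forces $\Delta=D=0$. Thus $\sqrt{W^2+\Delta^2+D^2}\le W+a$, and (s2) gives (b2). The cost is finite because the initial distribution has all moments.

(ii) Take $W:=1$, $V:=\beta H$ and $a:=D^2/2$, with $\beta$ as in Example~\ref{ex:geo}. Then $\Delta=0$, and the matrix in (s3) is the SOS matrix
\[
\tfrac12\,(2,0,D)^\top(2,0,D)+\mathrm{diag}(D^2/2,\,D^2/2,\,0).
\]
Condition (s1) holds because $H$ is SOS and
\[
V+W-\pre(V+W)=\beta\,(\alpha H-\pre(H))+\beta(1-\alpha)H.
\]
Finally $(\beta+\frac12)\alpha=\beta$, so the expression in (s2) equals
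\[
(\beta+\tfrac12)\,(\alpha H-\pre(H))+\tfrac12\,\pre(H-P^2)+\tfrac12\,\pre(P)^2.
\]
The first term is $\tau$-positive and the last is a square. The middle term is SOS: substituting a polynomial map preserves sums of squares, and averaging over $R$ and $i$ averages positive semidefinite Gram matrices.
\qed
\end{proof}

\end{document}
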